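# Body or Tail? Sharp Limits of Subspace Identification for DPSGD with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminative Clipping DPSGD (Sha et al., 2024) decides which gradients receive a large clipping threshold by projecting their directions onto a random heavy-tailed subspace. We determine when such a projection can separate heavy-tailed from Gaussian gradients, by any test. For gradients with independent coordinates, we give an explicit index of a subspace, valid for every subspace in every dimension, that vanishes exactly when the two projected laws merge in total variation. For a random $k$-dimensional subspace of $\mathbb R^d$, the resulting threshold is, up to constants,

$$k_*=\min\{d^{3/4},\ d^{1-2/a}\log d,\ d^{b/2-1}\},$$

where $a,b\in(2,\infty]$ are the power-law indices of the gradient and of the basis. Sub-Weibull laws have index $\infty$, so a sub-Weibull basis has the worst threshold of any subspace. We then construct a smooth convex problem on which every score computed from such a projection leaves an error of $n^{-o(1)}$ with $n$ records. The bound claimed for the method is $n^{-1/2+o(1)}$.

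## 1 Introduction

DPSGD [1] limits each record's influence by clipping its gradient, and hides what remains with Gaussian noise. Gradients of neural networks often have heavy tails [19]. A small threshold then discards the tail, while a large one inflates the noise.

Sha et al. [18] address this with two thresholds. Their algorithm, DC-DPSGD, draws $k$ random sub-Weibull vectors and projects each normalized gradient onto their span. The fraction $p$ of the batch with the largest noisy squared projection is labelled as tail and clipped at $c_1$. The rest is clipped at $c_2<c_1$. The intuition is that a heavy-tailed subspace responds to heavy-tailed gradients, and their final guarantee [18, Theorem 5.4] rests on the labels being correct.

One could try to strengthen this step with a heavier basis, a larger subspace, or a better statistic. One question covers all three: *which subspaces retain enough information to tell a heavy-tailed gradient from a light-tailed one?*

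We study a model that favours the method. Body gradients have independent Gaussian coordinates and tail gradients have independent heavy-tailed coordinates, so the full direction reveals the label with probability tending to one. A projection turns out to have two ways of keeping this information. It can accumulate the fourth cumulants of many coordinates, or it can expose one very large coordinate. Our contributions are as follows.

- We give a dimension-free bound on the advantage of every test, for every subspace, and a necessary and sufficient condition for that advantage to vanish (Theorem 4.1). Tails may be as heavy as any power law with finite variance.
- We find the threshold dimension for random heavy-tailed subspaces, including its logarithmic factor (Theorem 5.1). A heavier basis cannot lower it while the basis has power-law index at least $7/2$.
- We give an example on which discriminative clipping stalls for every score computed from the projection (Theorem 5.2). It contradicts [18, Theorem 5.4] for every sub-Weibull index $\theta>1/2$.

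## 2 Related Work

**Gaussian projections.** The observation that most low-dimensional projections look Gaussian goes back to Sudakov and to Diaconis and Freedman [7]; see [11, 15, 16] for quantitative versions. The closest result to ours is by Bubeck and Ganguly [4, Theorem 3]. They bound the relative entropy of a projection of independent coordinates in terms of the largest entries of the projection matrix. For random log-concave bases this reaches $k\approx\sqrt d$, up to logarithms. It requires a spectral gap, which excludes power laws and Weibull tails with $\theta>1$.

Bally, Caramellino and Poly [2] obtain total variation expansions for fixed $k$ when all moments are finite. Recent high-dimensional results treat identically distributed summands in entropy [6, 14], or tests given by convex sets [22]. We know of no earlier sharp criterion for heavy-tailed coordinates and arbitrary subspaces of growing dimension.

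**Techniques.** Splitting a smooth component off each coordinate is the Nummelin splitting used in [2]. Truncated second moments and maximum tests come from sparse mixture detection [8, 10]. Logarithmic corrections under finite moments appear in the one-dimensional entropic limit theorem [3]. Our main step is an approximate deconvolution that reduces the projection problem to a single Gaussian mixture, with no loss depending on dimension.

**Gradient clipping.** Error floors caused by a single threshold are known [5, 12]. Theorem 5.2 shows that a second threshold does not remove the floor when a random subspace assigns it.

## 3 Preliminaries

### 3.1 Notations

Let $V\in\mathbb R^{d\times k}$ have orthonormal columns and rows $v_1,\dots,v_d$. Put $P=VV^\top$ and $h_i=P_{ii}=\|v_i\|^2$. Then

$$\sum_i v_iv_i^\top=I_k,\qquad \sum_i h_i=k,\qquad \sum_jP_{ij}^2=h_i,\qquad P_{ij}^2\le h_ih_j .$$

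Norms of vectors and tensors are Euclidean, and $\hat x=x/\|x\|$, with $\hat 0=0$. Let $\gamma=N(0,1)$, $Z\sim\gamma^{\otimes d}$ and $X\sim\mu^{\otimes d}$. The best advantages of a test that knows $V$, without and with normalization, are

$$D(V)=\mathrm{TV}(V^\top X,V^\top Z),\qquad \hat D(V)=\mathrm{TV}(V^\top\hat X,V^\top\hat Z).$$

The letter $C$ denotes constants that depend only on the fixed laws and parameters, never on $d$, $k$, $V$ or $n$.

### 3.2 Assumptions

**Definition 3.1 (Tail Index).** A random variable $\xi$ has index $a\in(2,\infty)$ if $C^{-1}u^{-a}\le\mathbb P(|\xi|>u)\le Cu^{-a}$ for all $u\ge1$. It has index $\infty$ if all its moments are finite.

Every sub-Weibull law has index $\infty$, whatever its parameter $\theta$.

**Assumption 3.1 (Heavy-tailed Coordinates).** The law $\mu$ is symmetric, with variance one and index $a\in(2,\infty]$. Its fourth moment, possibly infinite, differs from $3$. Moreover, $\mu\ge\rho\gamma$ as measures for some $\rho\in(0,1/2]$.

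After scaling, this covers the Laplace law, Student laws with more than two degrees of freedom, and the densities proportional to $\exp(-|x|^{1/\theta})$ for all $\theta>1/2$.

**Assumption 3.2 (Random Basis).** The matrix $W\in\mathbb R^{d\times k}$ has i.i.d. symmetric atomless entries with variance one and index $b\in(2,\infty]$, and $V=W(W^\top W)^{-1/2}$.

We read the subspace of [18] as the case $b=\infty$. This assumption is used only in Section 5.

## 4 Identification with an Arbitrary Subspace

Define $\varphi(h)=\big(h/\log(e/h)\big)^{a/2}$, with $\varphi(0)=0$, and set $\varphi\equiv0$ if $a=\infty$. The *identification index* of $V$ is

$$\mathcal I(V)=\mathcal C+\mathcal J,\qquad \mathcal C=\sum_{i,j}P_{ij}^4,\qquad \mathcal J=\sum_i\varphi(h_i).$$

The term $\mathcal C$ measures how much fourth cumulant survives the projection. For finite $a$, the term $\mathcal J$ is comparable to the expected number of coordinates whose contribution $\|X_iv_i\|$ exceeds $\sqrt{\log(e/h_i)}$.

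**Theorem 4.1 (Identification Criterion).** Under Assumption 3.1:

1. For all $d$, $k$ and $V$, we have $D(V)\le C\sqrt{\mathcal I(V)}$.
2. Along any sequence of subspaces, $D(V)\to0$ if and only if $\mathcal I(V)\to0$. In that case $\hat D(V)\to0$ as well.
3. If $\mathcal I(V)\to\infty$, then $D(V)\to1$ and $\hat D(V)\to1$.

**Remark 4.1.** The square root in part 1 cannot be replaced by a higher power. For $a=\infty$ and $V=d^{-1/2}(1,\dots,1)^\top$, we have $\mathcal I=d^{-2}$, while the Edgeworth expansion [2] gives $D\asymp1/d$.

**Remark 4.2.** The tests in part 3 are explicit. One is a quartic polynomial of the projection. The other is a weighted maximum of its correlations with the rows $v_i$.

Table 1 lists some consequences. A threshold $k_*$ means that $\hat D\to0$ if $k/k_*\to0$, and $\hat D\to1$ if $k/k_*\to\infty$.

**Table 1: Summary of identification thresholds.**

| Subspace | Sub-Weibull gradients | Gradients of index $a<\infty$ |
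|---|---|---|
| Random, sub-Weibull basis as in [18] | $d^{3/4}$ | $\min\{d^{3/4},\,d^{1-2/a}\log d\}$ |
| Random, basis of index $b$ | $\min\{d^{3/4},\,d^{b/2-1}\}$ | $\min\{d^{3/4},\,d^{1-2/a}\log d,\,d^{b/2-1}\}$ |
| Averages over $k$ equal blocks ($h_i=k/d$, $\mathcal C=k^3/d^2$) | $d^{2/3}$ | $\min\{d^{2/3},\,d^{1-2/a}\log d\}$ |
| $k$ coordinates ($\mathcal C=k$) | any $k\to\infty$ suffices | any $k\to\infty$ suffices |

## 5 Limits of Discriminative Clipping with Subspace Identification

### 5.1 Threshold for Random Subspaces

**Theorem 5.1 (Threshold for Heavy-tailed Subspaces).** Under Assumptions 3.1 and 3.2, let $d\to\infty$ and

$$k_*=\min\{d^{3/4},\ d^{1-2/a}\log d,\ d^{b/2-1}\},$$

omitting any term whose index is infinite. If $k/k_*\to0$, then $D(V)$ and $\hat D(V)$ tend to $0$ in probability. If $k/k_*\to\infty$, they tend to $1$ in probability.

**Remark 5.1.** By Lemma A.2, *every* subspace succeeds once $k$ is much larger than $\min\{d^{3/4},d^{1-2/a}\log d\}$. A random basis with $b\ge7/2$ therefore has the worst possible threshold, the same as a Gaussian basis. The intuition of [18] does hold for sufficiently heavy power laws, because some basis vectors then concentrate on a single coordinate. For scale, the ResNet-9 experiment in [18] has $k=200$ and $d^{3/4}\approx6\times10^4$.

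**Remark 5.2.** The trace $\lambda=\|V^\top\hat X\|^2$ used in [18] is much weaker than the best test. Suppose $a>4$. The form $X^\top(P-\frac kdI)X$ is centered with variance at most $Ck$, and $\mathbb P(\|X\|^2<d/2)\le C/d$. Hence $\mathbb E|\lambda-k/d|\le C\sqrt k/d$, and likewise for $Z$. After adding $N(0,\sigma_{\rm tr}^2)$ noise, the trace has advantage at most $C\sqrt k/(d\sigma_{\rm tr})$ for every subspace. It does concentrate, but around the same value for both classes.

### 5.2 Error Floor for Discriminative Clipping

Let $L_S$ be the empirical risk of $n$ i.i.d. records, and let $L$ be the population risk. Fix any measurable *score* function. Starting from a deterministic $\mathbf w_1$ with $\|\mathbf w_1\|=O(1)$, repeat the following for $t=1,\dots,T$.

1. Draw a uniform batch of $B$ records and a fresh basis $V_t$.
2. Score each gradient $g_i$ from $V_t$, $V_t^\top\hat g_i$ and an independent random seed. Break ties at random.
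3. Clip the top $\lfloor pB\rfloor$ gradients at $c_1$ and the others at $c_2\le c_1$. Let $\bar g_t$ be the average.
4. Set $\mathbf w_{t+1}=\mathbf w_t-T^{-1/2}(\bar g_t+\zeta_t)$, where the $\zeta_t$ are i.i.d. centered Gaussians with covariance at most $c_1^2\sigma_{\rm dp}^2I$.

DC-DPSGD is the case in which the score is the noisy trace.

**Theorem 5.2 (Error Floor for Every Score).** Fix $\theta>1/2$, $K,\beta>0$, $p\le1/4$ and $\tau\in(0,1)$. Let the bases satisfy Assumption 3.2 with $b=\infty$. Suppose that $n,d\to\infty$ and

$$k=o(d^{3/4}),\quad T\ge n^\tau,\quad B\le n^{1-\tau},\quad d\,c_1(1+\sigma_{\rm dp})=n^{o(1)},\quad 1\le c_2=o(\log^\theta n).$$

For large $n$ there is a distribution of convex $\beta$-smooth losses $\ell$ satisfying

$$\|\nabla L(\mathbf w)\|\le1,\qquad \mathbb E\exp\!\big((\|\nabla\ell(\mathbf w)-\nabla L(\mathbf w)\|/K)^{1/\theta}\big)\le2\qquad\text{for all }\mathbf w,$$

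with the following property. For every score, with probability tending to one, $L_S(\mathbf w_1)-\inf L_S\le1$ and

$$\frac1T\sum_{t=1}^T\min\{\|\nabla L_S(\mathbf w_t)\|,\|\nabla L_S(\mathbf w_t)\|^2\}\ge\frac{\Gamma^2}{16},\qquad \Gamma=\frac{c_2\,e^{-(3c_2/K)^{1/\theta}}}{16000\sqrt d}=n^{-o(1)}.$$

**Remark 5.3.** These losses satisfy Assumptions 3.1–3.3 of [18]. That paper takes $T\asymp n\epsilon/\sqrt{d\log(1/\delta)}$ for large $n$, and its Appendix E sets $c_1\asymp\log^\theta T$ and $c_2\asymp\sqrt{\log T}$. With $B,k,\epsilon,\delta$ fixed and $d=\lceil\log n\rceil$, these choices meet our hypotheses. Its Theorem 5.4 would bound the displayed average by $n^{-1/2+o(1)}$, so that theorem fails for $\theta>1/2$. No replacement for the trace repairs it.

**Remark 5.4.** In the example, clipping everything at $c_2$ has bias at most $1600\,\Gamma$. The floor $\Gamma$ is therefore within a constant factor of the bias with no large threshold at all. In contrast, a correctly labelled tail gradient is not clipped when $c_1\ge2c_2$.

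## 6 Conclusion

A projection reveals heavy-tailed coordinates through their fourth cumulant or through a single large entry. When both signals vanish, no test succeeds. Random sub-Weibull subspaces have the worst threshold for both signals, and below it discriminative clipping can keep the bias of its small threshold. These results concern the stated model and worst-case guarantees. They do not dispute the accuracies measured in [18].

# Appendix

## A Theoretical Tools

Zero rows of $V$ are ignored in sums over rows. We write $m_i=\log(e/h_i)\ge1$.

**Lemma A.1 (Cited facts).**

(a) [17, 21] For i.i.d. centered $\xi_1,\dots,\xi_N$ and $r\ge1$,
$$\mathbb E\Big|\sum_j\xi_j\Big|^r\le C_r\big(N\,\mathbb E|\xi_1|^r+\mathbf 1_{r>2}(N\,\mathbb E\xi_1^2)^{r/2}\big).$$

(b) [13] For symmetric matrices $M_i$ and independent uniform signs $\varepsilon_i$, we have $\mathbb E\operatorname{tr}(\sum_i\varepsilon_iM_i)^6\le C\operatorname{tr}(\sum_iM_i^2)^3$ with $C$ absolute.

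(c) [20] If $W$ has i.i.d. centered entries of variance one and $k/d\to y\in(0,1)$, then $\lambda_{\min}(W^\top W)/d\to(1-\sqrt y)^2$ in probability. Deleting columns cannot decrease $\lambda_{\min}$. So for $k=o(d)$, we have $W^\top W\succeq\frac d2I$ with probability tending to one.

(d) [9] A U-statistic of order $B$ in $n$ i.i.d. variables has variance at most $B/n$ times that of its kernel.

**Lemma A.2.** For real numbers $x_i$ and even $r\ge2$,

$$\sum_{i,j}x_ix_jP_{ij}^r\le\sum_ix_i^2h_i^{r-1}.\tag{1}$$

Moreover, for $d\ge2$,

$$\mathcal C\ge\frac{k^4}{d^3},\qquad\text{and, if }a<\infty,\qquad\mathcal J\ge C^{-1}\Big(\frac{k}{d^{1-2/a}\log d}\Big)^{a/2}.\tag{2}$$

*Proof.* We have $|x_ix_j|P_{ij}^r\le\frac12(x_i^2h_i^{r-2}+x_j^2h_j^{r-2})P_{ij}^2$, and summing gives (1). By convexity, $\mathcal C\ge\sum_i h_i^4\ge k^4/d^3$. The $h_i$ that are at least $k/(2d)$ sum to at least $k/2$, and these rows have $m_i\le\log(2ed)$. Thus $\mathcal J\ge\frac k2(\frac k{2d})^{a/2-1}\log^{-a/2}(2ed)$. ∎

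Let $\phi$ be the density of $N(0,\frac\rho2I_k)$. For a finite signed measure $\Lambda$ on $\mathbb R^k$, put $\|\Lambda\|_*=\|\Lambda*\phi\|_{L^1}$. This is at most $|\Lambda|(\mathbb R^k)$. For a signed measure $\nu$ on $\mathbb R$, let $\nu^{(i)}$ be its image under $x\mapsto xv_i$.

**Lemma A.3.**

(a) If $|f|\le1$ and the law of $Y$ has $\phi$ as a convolution factor, then $|\mathbb E\int f(Y+y)\Lambda(dy)|\le\|\Lambda\|_*$.

(b) If $\Lambda$ has compact support, then
$$\|\Lambda\|_*^2\le\sum_{r\ge0}\frac{(2/\rho)^r}{r!}\iint\langle y,y'\rangle^r\Lambda(dy)\Lambda(dy').$$

(c) If $\nu_1,\dots,\nu_4$ have zero mass, zero first moment and $\int x^2d|\nu_j|\le2$, then $\|(\nu_1*\cdots*\nu_4)^{(i)}\|_*\le Ch_i^4$.

*Proof.* For (a), condition on the other summand of $Y$. For (b), Cauchy–Schwarz gives $\|\Lambda\|_*^2\le\int(\Lambda*\phi)^2/\phi$. Now expand the exponential in
$$\int\frac{\phi(z-y)\phi(z-y')}{\phi(z)}\,dz=e^{2\langle y,y'\rangle/\rho}.$$
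For (c), Taylor's formula gives $\|\nu_j^{(i)}*g\|_{L^1}\le\|\partial_{v_i}^2g\|_{L^1}$ for smooth $g$ with integrable derivatives. Four applications give the bound $\|\partial_{v_i}^8\phi\|_{L^1}\le Ch_i^4$. ∎

Let $\sigma_1,\dots,\sigma_d$ be independent Bernoulli($\rho$) variables and $U=\{i:\sigma_i=1\}$. Call a set $U$ *good* if
$$A_U=\sum_{i\in U}v_iv_i^\top\succeq\tfrac\rho2I .$$
Let $\chi$ and $\chi_i$ be the indicators that $U$ and $U\setminus\{i\}$ are good. Then $\chi_i\le\chi$. Put $\pi_i=\mathbb E(\chi-\chi_i)$.

**Lemma A.4.** $\mathbb P(\chi=0)\le C\sum_ih_i^4$ and $\sum_i\pi_i^2\le1$.

*Proof.* Markov's inequality, symmetrization and Lemma A.1(b) give
$$\mathbb P(\chi=0)\le(2/\rho)^6\,\mathbb E\operatorname{tr}(A_U-\rho I)^6\le C\operatorname{tr}\Big(\sum_ih_iv_iv_i^\top\Big)^3.$$
A unit eigenvector $u$ of the last matrix has eigenvalue $\sum_ih_i\langle v_i,u\rangle^2$, and $\sum_i\langle v_i,u\rangle^2=1$. By Jensen's inequality, the cube of this eigenvalue is at most $\sum_ih_i^3\langle v_i,u\rangle^2$. Summing over an eigenbasis proves the first claim.

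The variable $\chi_i$ is independent of $\sigma_i$ and equals $\chi$ when $\sigma_i=0$. Hence $\mathbb E[\chi(\sigma_i-\rho)]=(1-\rho)\pi_i$. Bessel's inequality for the orthogonal family $(\sigma_i-\rho)_i$ gives $\sum_i\pi_i^2\le\rho/(1-\rho)\le1$. ∎

## B Identification Criterion

### B.1 The upper bound

We prove part 1 of Theorem 4.1. Only the upper bound on the tail of $\mu$ is used. If $a>8$, we may replace $a$ by $8$. This at most doubles $\mathcal I$, since then $\mathcal J\le\sum_i h_i^4\le\mathcal C$. So assume $2<a\le8$. We may also assume $\mathcal I\le1$.

**Step 1: interpolation.** For $t\in[0,1]$, put $\mu_t=(1-t)\gamma+t\mu\ge\rho\gamma$. Let the pairs $(\sigma_i,X_i)$ be independent with law
$$\delta_1\otimes\rho\gamma+\delta_0\otimes(\mu_t-\rho\gamma).$$
Then $X_i\sim\mu_t$, and given $U$ the coordinates in $U$ are standard Gaussian. Put $Y=\sum_iX_iv_i$ and $Y_{-i}=Y-X_iv_i$. Given a good $U$, the law of $Y$ has $\phi$ as a convolution factor. The same holds for $Y_{-i}$ given a good $U\setminus\{i\}$.

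Fix a measurable $f$ with $|f|\le1$, and let $\Psi(t)=\mathbb E[\chi f(Y)]$. The law of each pair is affine in $t$, with derivative $\delta_0\otimes(\mu-\gamma)$. The product rule gives

$$\Psi'(t)=\sum_i\mathbb E\Big[\chi_i\int f(Y_{-i}+xv_i)\,(\mu-\gamma)(dx)\Big].\tag{3}$$

**Step 2: restoring the missing coordinate.** To use cancellation between the terms of (3), we express all of them through the same vector $Y$. Define
$$R=\delta_0-\mu_t,\qquad \nu=(\mu-\gamma)*(\delta_0+R+R*R).$$
Then
$$\mu-\gamma=\nu*\mu_t+(\mu-\gamma)*R*R*R.$$
By Lemma A.3(a) and (c), the last measure contributes at most $C\sum_i h_i^4\le C\mathcal C$ to (3). The factor $\mu_t$ in the first measure restores $X_i$, which is independent of $(\chi_i,Y_{-i})$. Therefore
$$\Psi'(t)=\sum_i\mathbb E\Big[\chi_i\int f(Y+xv_i)\,\nu(dx)\Big]+O(\mathcal C).$$
Write $\chi_i=\chi-(\chi-\chi_i)$. Both $\chi$ and $\chi-\chi_i$ are indicators determined by $U$ that vanish unless $U$ is good. Lemma A.3(a) now yields

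$$|\Psi'(t)|\le\Big\|\sum_i\nu^{(i)}\Big\|_*+\sum_i\pi_i\|\nu^{(i)}\|_*+C\mathcal C.\tag{4}$$

**Step 3: the Gaussian mixture.** We claim that for every set $J$ of rows,

$$\Big\|\sum_{i\in J}\nu^{(i)}\Big\|_*^2\le C\Big(\sum_{i,j\in J}P_{ij}^4+\sum_{i\in J}\varphi(h_i)\Big).\tag{5}$$

The measure $\nu$ is symmetric, and $\int d\nu=\int x^2d\nu=0$. It is a bounded linear combination of convolutions of at most three factors, each equal to $\mu$ or $\gamma$. Hence $|\nu|(\mathbb R)\le C$ and $|\nu|(|x|>u)\le Cu^{-a}$ for all $u>0$, uniformly in $t$.

Choose $a'\in(1+a/2,\,a)$, and then $\eta>0$ such that $a'-1-2\eta^2/\rho>a/2$. We have $a'>2$ and $\int|x|^{a'}d|\nu|\le C$. Set
$$M_i=\eta\sqrt{m_i/h_i},\qquad \nu_{r,i}=\int_{|x|\le M_i}x^r\,d\nu .$$
In $\nu^{(i)}$, discard the part coming from $|x|>M_i$. This changes the norm in (5) by at most $C\sum_{J}\varphi(h_i)$, which is acceptable because $\sum_J\varphi(h_i)\le1$. By Lemma A.3(b), the squared norm of what remains is at most
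$$\sum_{r\text{ even}}\frac{(2/\rho)^r}{r!}\sum_{i,j\in J}\nu_{r,i}\nu_{r,j}P_{ij}^r .$$
We bound the terms in three groups.

- **$r=0$.** Zero mass gives $|\nu_{0,i}|\le C\varphi(h_i)$. The term is at most $C(\sum_J\varphi(h_i))^2\le C\sum_J\varphi(h_i)$.
- **$4\le r<a'$.** Here $|\nu_{r,i}|\le C$, so these terms total at most $C\sum_{i,j\in J}P_{ij}^4$.
- **$r=2$ or $r\ge a'$.** Here $|\nu_{r,i}|\le CM_i^{r-a'}$, with $C$ independent of $r$. For $r=2$ this uses $\int x^2d\nu=0$. By (1), these terms total at most
$$C\sum_{i\in J}M_i^{-2a'}h_i^{-1}e^{2M_i^2h_i/\rho}\le C\sum_{i\in J}h_i^{a'-1-2\eta^2/\rho}\le C\sum_{i\in J}\varphi(h_i).$$

This proves (5).

**Step 4: conclusion.** Taking all rows in (5) bounds the first term of (4) by $C\sqrt{\mathcal I}$. Taking singletons gives $\sum_i\|\nu^{(i)}\|_*^2\le C\mathcal I$. By Cauchy–Schwarz and Lemma A.4, the second term is also at most $C\sqrt{\mathcal I}$. Thus, with $X\sim\mu^{\otimes d}$ again,
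$$|\mathbb Ef(V^\top X)-\mathbb Ef(V^\top Z)|\le|\Psi(1)-\Psi(0)|+2\,\mathbb P(\chi=0)\le C\sqrt{\mathcal I}.\qquad∎$$

### B.2 The two tests

We prove part 3. Since $\mathcal I\le2d$, we have $d\to\infty$. In this subsection $X$ has law $\mu^{\otimes d}$ or $\gamma^{\otimes d}$, and $Y=V^\top X$. The test observes $sY$, where $s=1$ for $D$ and $s=\sqrt d/\|X\|$ for $\hat D$. In every case $s\to1$ in probability. By passing to subsequences, it suffices to treat two cases.

**Case 1: $\mathcal J\to\infty$.** Fix $A\ge2\sqrt a$. Since $\varphi\le1$, we can choose a set $J$ of rows with $A^{a+1}\le\sum_J\varphi(h_i)\le A^{a+1}+1$. Put
$$y_i=\frac{\langle v_i,Y\rangle}{\sqrt{h_i}}=\sqrt{h_i}\,X_i+\sum_{j\ne i}\frac{P_{ij}}{\sqrt{h_i}}X_j .$$
Declare "tail" if $|sy_i|>2A\sqrt{m_i}$ for some $i\in J$. Up to probability $o(1)$, we have $s\in[1/2,2]$.

Under $\gamma$, each $y_i$ is standard Gaussian. Since $\varphi(h_i)\ge e^{-am_i}$, the error probability is at most
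$$\sum_{i\in J}2e^{-A^2m_i/2}+o(1)\le2e^{-A^2/4}(A^{a+1}+1)+o(1).$$

Under $\mu$, the events $\sqrt{h_i}|X_i|>5A\sqrt{m_i}$, for $i\in J$, are independent, and their probabilities sum to at least $A/C$. So one occurs with probability at least $1-e^{-A/C}$. Condition on the first index $i$ for which it occurs. The other coordinates remain independent and symmetric, with variance at most one. By Chebyshev's inequality, their contribution to $y_i$ exceeds $A$ in absolute value with probability at most $A^{-2}$. Otherwise $|y_i|>4A\sqrt{m_i}$, and the test is correct.

Letting $A\to\infty$ shows that the optimal advantage tends to one.

**Case 2: $\mathcal J$ is bounded and $\mathcal C\to\infty$.** If $a\le4$, then (1) gives $\mathcal C\le\sum_i h_i^3\le C\mathcal J$, which is impossible. So $a>4$. The number $\kappa=\mathbb EX_1^4-3$ is finite and nonzero under $\mu$, and zero under $\gamma$. Define
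$$H(y)=\sum_i\big(\langle v_i,y\rangle^4-6h_i\langle v_i,y\rangle^2+3h_i^2\big).$$
It suffices to prove that $H(sY)/\mathcal C\to\kappa$ in probability under each law.

Let $\mathrm{He}_r$ be the monic Hermite polynomials and $Q=\sum_i(Pe_i)^{\otimes4}$, so that $\|Q\|^2=\mathcal C$. The Hermite addition formula gives
$$H(Y)=\sum_{j_1,\dots,j_4}Q_{j_1j_2j_3j_4}\prod_j\mathrm{He}_{n_j}(X_j),$$
where $n_j$ counts the occurrences of $j$ in the tuple. We split the tuples into three groups.

*All indices equal.* This part is $\sum_j\omega_j\mathrm{He}_4(X_j)$, where $\omega_j=\sum_iP_{ij}^4\in[0,1]$ and $\sum_j\omega_j=\mathcal C$. The variables $\mathrm{He}_4(X_j)$ are i.i.d. and integrable with mean $\kappa$, and $\max_j\omega_j/\mathcal C\to0$. By truncation and Chebyshev's inequality, this part equals $(\kappa+o_P(1))\mathcal C$.

*No index occurs more than twice.* Each factor with $n_j\ge1$ is centered and has bounded variance. Tuples with different index sets therefore give orthogonal terms, and each index set arises from at most $4^4$ tuples. The second moment of this part is at most $C\|Q\|^2=C\mathcal C$.

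*One index occurs exactly three times.* This part is $4\Sigma$, where $\Sigma=\sum_{j\ne l}Q_{jjjl}\mathrm{He}_3(X_j)X_l$. Since $P$ is a contraction,
$$\sum_lQ_{jjjl}^2\le\sum_iP_{ij}^6\le\omega_j^{3/2}.$$
Given the absolute values of the coordinates, their signs are independent and uniform. As $\mathrm{He}_3$ is odd, the conditional second moment of $\Sigma$ is at most $2\sum_{j\ne l}Q_{jjjl}^2\mathrm{He}_3(X_j)^2X_l^2$. Concavity and subadditivity of $x^{2/3}$ give
$$\mathbb E|\Sigma|^{4/3}\le C\sum_j\mathbb E|\mathrm{He}_3(X_j)|^{4/3}\Big(\sum_lQ_{jjjl}^2\Big)^{2/3}\le C\mathcal C.$$

The three estimates show that $H(Y)/\mathcal C\to\kappa$. To handle $s$, expand
$$H(sY)=s^4H(Y)+6s^2(s^2-1)\sum_ih_i\big(\langle v_i,Y\rangle^2-h_i\big)+3(s^2-1)^2\sum_ih_i^2 .$$
The middle sum is a centered quadratic form in $X$ with matrix $P\operatorname{diag}(h)P$, so its variance is at most $Ck$. Also $\sum_i h_i^2\le k\le d$ and $s^2-1=O_P(d^{-1/2})$. The last two terms are therefore $O_P(1)$. ∎

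### B.3 Necessity

If $\mathcal I\to0$, then $D\to0$ by part 1. Conversely, suppose that $D(V)\to0$ while $\mathcal I(V)$ stays bounded away from zero along a subsequence. Choose integers $N\to\infty$ with $ND(V)\to0$, and let $V'$ be block diagonal with $N$ copies of $V$. Then $\mathcal I(V')=N\mathcal I(V)\to\infty$, whereas $D(V')\le ND(V)\to0$. This contradicts part 3. ∎

### B.4 Normalization

It remains to show that $\mathcal I\to0$ implies $\hat D\to0$. Put $Y=V^\top X$ and $s=\sqrt d/\|X\|$. We prove that $\mathrm{TV}(sY,Y)\to0$. The same proof applies to $Z$, and the triangle inequality then finishes part 2.

By (2), $d\to\infty$ and $k=o(d^{3/4})$. If $a<\infty$, also $k=o(d^{1-2/a}\log d)$. Lemma A.1(a) gives $s-1=O_P(d^{2/r-1})$ for any $r\in(2,4]$ with $r<a$. Take $r=4$ if $a>4$, and $r$ close to $a$ otherwise. In both cases,

$$\sqrt k\,(s-1)\to0\quad\text{in probability.}\tag{6}$$

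Use the labels of Step 1 with $t=1$. By Lemma A.4, $U$ is good with probability tending to one. For good $U$, define
$$\xi=A_U^{-1/2}\sum_{i\in U}X_iv_i,\qquad z_0=A_U^{-1/2}\sum_{i\notin U}X_iv_i,\qquad N_0=\|X\|^2-\|\xi\|^2 .$$
The vector $\xi$ consists of $k$ orthonormal coordinates of the Gaussian vector $(X_i)_{i\in U}$. So, given $U$, it is standard Gaussian and independent of $(z_0,N_0)$.

Condition on $(U,z_0,N_0)$. Then $z=A_U^{-1/2}Y=z_0+\xi$ has the $N(z_0,I)$ density, which we call $g$. Moreover $A_U^{-1/2}sY=F(z)$, where
$$F(z)=\frac{\sqrt d\,z}{\sqrt{N_0+\|z-z_0\|^2}},\qquad \det F'(z)=s^k\Big(1-\frac{\langle z,\xi\rangle}{\|X\|^2}\Big).$$
The last factor is positive on the convex set $\Omega=\{z:\langle z_0,z-z_0\rangle<N_0\}$. The map $F$ preserves rays from the origin and has positive radial derivative on $\Omega$, so it is injective there. A change of variables gives, conditionally,
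$$1-\mathrm{TV}(F(z),z)\ge\int_\Omega\min\{g,\ (g\circ F)\det F'\}=\mathbb E\big[\mathbf 1_\Omega\min\{1,e^\Theta\}\big],$$
where
$$\Theta=-(s-1)\langle z,\xi\rangle-\tfrac12(s-1)^2\|z\|^2+k\log s+\log\Big(1-\frac{\langle z,\xi\rangle}{\|X\|^2}\Big).$$

Now average over the conditioning. On good $U$ we have $\|z\|^2\le\frac2\rho\|Y\|^2=O_P(k)$. Hence $\|z_0\|=O_P(\sqrt k)$, and by independence
$$\langle z,\xi\rangle=\|\xi\|^2+\langle z_0,\xi\rangle=k+O_P(\sqrt k).$$
Since $k=o(d)$, we have $z\in\Omega$ with probability tending to one. By (6), $\Theta=o_P(1)$. Convexity of total variation gives $\mathrm{TV}(sY,Y)\to0$. ∎

## C Threshold for Heavy-tailed Subspaces

Theorem 4.1 holds along every deterministic sequence. It therefore suffices to show that $\mathcal I\to\infty$, or $\mathcal I\to0$, in probability.

**Above the threshold.** If the minimum defining $k_*$ is one of its first two terms, (2) applies. Otherwise $kd^{1-b/2}\to\infty$.

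Call column $j$ *spiked at $i$* if $W_{ij}^2>4d$ and $\sum_{l\ne i}W_{lj}^2\le2d$. This event has probability at least $C^{-1}d^{-b/2}$, and the events are disjoint for different $i$. The columns are independent, so the number of spiked columns tends to infinity in probability. Their spike positions are independent and uniform, so the number of distinct positions does too. At each such position,
$$h_i\ge\frac{W_{ij}^2}{\sum_lW_{lj}^2}\ge\frac23 .$$
Thus $\mathcal C\ge\sum_i h_i^4\to\infty$.

**Below the threshold.** Put $b'=\min\{b,7/2\}$, so that $\varepsilon_d=kd^{1-b'/2}\to0$. Let $\tilde W$ be $W$ with entries exceeding $\sqrt d$ in absolute value set to zero, and let $u_i$ be its rows. Then $\mathbb P(\tilde W\ne W)\le C\varepsilon_d$. Integrating the tail gives, for fixed $r$,
$$\mathbb E|\tilde W_{11}|^r\le Cd^{(r-b')/2}\quad(r>b'),\qquad\mathbb E|\tilde W_{11}|^r\le C\log d\quad(r\le b').$$
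In particular, $k\,\mathbb E\tilde W_{11}^4\le Cd\varepsilon_d$.

Put $\Delta_i=\big|\|u_i\|^2-\mathbb E\|u_i\|^2\big|/d$, so that $\|u_i\|^2/d\le k/d+\Delta_i$. Lemma A.1(a) gives, for $r>2$,

$$\mathbb E\sum_i\Delta_i^{r/2}\le Ckd^{1-r/2}\,\mathbb E|\tilde W_{11}|^r+C\,\mathbf 1_{r>4}\,d^{1-r/4}\varepsilon_d^{r/4}.\tag{7}$$

The right side tends to zero whenever $r>b'$, since its first term is then at most $C\varepsilon_d$. It also tends to zero when $r=a\le b'$, because $k\le d^{1-2/a}\log d$ and $1-2/a<a/2-1$.

By Lemma A.1(c), with probability tending to one we have both $W=\tilde W$ and $W^\top W\succeq\frac d2I$. On this event $v_i=(W^\top W)^{-1/2}u_i$, so
$$h_i\le\frac{2k}d+2\Delta_i,\qquad\mathcal C=\Big\|\sum_iv_i^{\otimes4}\Big\|^2\le\frac{16}{d^4}\sum_{i,j}\langle u_i,u_j\rangle^4 .$$
The diagonal terms contribute at most $C(k^4/d^3+\sum_i\Delta_i^4)$, which is $o_P(1)$ by (7) with $r=8$. For $i\ne j$,
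$$\mathbb E\langle u_i,u_j\rangle^4\le3k^2+k(\mathbb E\tilde W_{11}^4)^2\le3k^2+Cd^2\varepsilon_d^2 .$$
So the off-diagonal terms contribute $O_P(k^2/d^2+\varepsilon_d^2)$. Hence $\mathcal C\to0$ in probability.

If $a\ge8$, then $\mathcal J\le\mathcal C$. If $a<8$, we use that $\varphi$ is increasing and $\varphi(h)\le h^{a/2}$:
$$\mathcal J\le d\,\varphi(4k/d)+\sum_i(4\Delta_i)^{a/2}\le C\Big(\frac k{d^{1-2/a}\log d}\Big)^{a/2}+o_P(1)=o_P(1).$$
The second inequality uses $k\le d^{3/4}$ and (7) with $r=a$. ∎

## D Error Floor for Every Score

**The instance.** Let $\mu$ be the Laplace law of variance one, and let $X^+$ be $X$ conditioned on $X_1>0$. By symmetry, $\mathbb E\hat X^+=\bar xe_1$, where $\bar x=\mathbb E|\hat X_1|\le d^{-1/2}$. Set
$$q=\tfrac1{10}e^{-(3c_2/K)^{1/\theta}},\qquad\alpha=\frac{c_2}{1600\sqrt d},\qquad r_0=\min\Big\{1,\tfrac K2\big(\log\tfrac32\big)^\theta\Big\}.$$
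Then $\Gamma=q\alpha$. The hypotheses give $q=n^{-o(1)}$ and $\Gamma=n^{-o(1)}$. Since $qc_2$ and $qc_2^2$ are bounded, $\Gamma\to0$ and $q\alpha^2\to0$. Each record has one of three types.

| Type | Probability | Loss |
|---|---|---|
| Body | $1-2q$ | $r_0\langle\hat Z,\mathbf w\rangle$ |
| Tail | $q$ | $2c_2\langle\hat X^+,\mathbf w\rangle$ |
| Anchor | $q$ | $-2c_2\bar x\langle e_1,\mathbf w\rangle+\alpha\sqrt{(\alpha/\beta)^2+\lVert\mathbf w\rVert^2}$ |

All these losses are convex and $\beta$-smooth. Let $z_i$ be the coefficient vector of the linear part of record $i$. Then $\mathbb Ez_i=0$, so $\|\nabla L\|\le\Gamma\le r_0$ for large $n$.

For large $n$, body and anchor gradients have norm at most $c_2$ and are never clipped. The gradient noise has norm at most $2r_0$ on body records and at most $3c_2$ on the others. Its exponential moment is therefore at most
$$\tfrac32+2qe^{(3c_2/K)^{1/\theta}}=1.7 .$$
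Clipping every record at $c_2$ would have bias $qc_2\bar x\le1600\,\Gamma$, as stated in Remark 5.4.

**Tail records are often mislabelled.** Fix a step $t$ and a record $i$ in its batch. Call $i$ *buried* if at least $\lfloor pB\rfloor$ other body records of the batch outscore it. A buried record is clipped at $c_2$. Body and tail gradients do not depend on $\mathbf w_t$, so whether a tail record is buried does not depend on the trajectory.

Suppose first that $i$ had a body gradient. Given the number $N\sim\mathrm{Bin}(B-1,1-2q)$ of other body records, its rank among these $N+1$ records would be uniform. It would fail to be buried with probability at most
$$\mathbb E\frac{pB}{N+1}\le\frac p{1-2q}\le\frac5{16}.$$
Changing its direction from $\hat Z$ to $\hat X$ adds at most $\mathbb E\hat D(V_t)$, which is $o(1)$ by Theorem 5.1. Conditioning on $X_1>0$ at most doubles the probability. So for large $n$, a tail record is buried with probability at least $1/4$, whatever the score.

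The Laplace density is at most $1/\sqrt2$, so
$$\mathbb P\Big(\hat X_1^+<\frac1{100\sqrt d}\Big)\le\mathbb P(\|X\|^2>16d)+\mathbb P(|X_1|<0.04)\le\frac18 .$$
Let $E_{t,i}$ be the event that $i$ is a buried tail record with $\hat X_1^+\ge1/(100\sqrt d)$. We have shown that $\mathbb P(E_{t,i})\ge q/8$. On this event, clipping lowers the first coordinate of the gradient by $c_2\hat X_1^+\ge16\alpha$. Clipping never raises the first coordinate of any record's gradient.

**The iterates drift.** Define
$$\xi_t=\frac1B\sum_{i\in\text{batch }t}\Big(16\alpha\mathbf 1_{E_{t,i}}-\langle e_1,z_i\rangle-\alpha\mathbf 1_{i\text{ is an anchor}}\Big)-\langle e_1,\zeta_t\rangle .$$
Then
$$\langle e_1,\mathbf w_{t+1}-\mathbf w_t\rangle\ge\frac{\xi_t}{\sqrt T},\qquad\mathbb E\xi_t\ge2\Gamma-\Gamma=\Gamma,\qquad\operatorname{Var}\xi_t\le Cc_1^2(1+\sigma_{\rm dp}^2)=n^{o(1)}.$$
Given the dataset, the $\xi_t$ are i.i.d., and their conditional mean is a U-statistic of order $B$. By Lemma A.1(d), distinct $\xi_t$ have covariance at most $(B/n)\operatorname{Var}\xi_1$. Chebyshev's inequality gives, uniformly over $T/2\le t\le T$,
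$$\mathbb P\Big(\sum_{j<t}\xi_j<\frac{(t-1)\Gamma}2\Big)\le n^{o(1)}\Big(\frac1T+\frac Bn\Big)\to0 .$$
Apply Markov's inequality to the number of such $t$. With probability tending to one, at least $T/4$ iterates satisfy
$$\|\mathbf w_t\|\ge\Gamma\sqrt T/5-\|\mathbf w_1\|\ge\alpha/\beta .$$

**The empirical gradient stays large.** Let $\hat q$ be the fraction of anchors and $\bar z$ the average of the $z_i$. Then
$$L_S(\mathbf w)=\langle\bar z,\mathbf w\rangle+\hat q\alpha\sqrt{(\alpha/\beta)^2+\|\mathbf w\|^2}.$$
We have $\hat q/q\to1$ in probability and $\|\bar z\|=O_P(c_2/\sqrt n)=o_P(\Gamma)$. Hence, with probability tending to one, $L_S\ge0$ everywhere and $L_S(\mathbf w_1)\le1$. With probability tending to one, each of the iterates above also satisfies
$$\|\nabla L_S(\mathbf w_t)\|\ge\frac{\hat q\alpha}{\sqrt2}-\|\bar z\|\ge\frac\Gamma2 .$$
Each contributes at least $\Gamma^2/4$ to the sum in Theorem 5.2, so the average is at least $\Gamma^2/16$. ∎
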